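# Inference for Many Moment Inequalities: Size Thresholds for Constrained Moment Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained moment selection (CMS) chooses the inequalities that enter a critical value after empirical likelihood has imposed the null hypothesis on the sample. Tabri and Walker (2020) show that it is uniformly valid when the number $J$ of inequalities is fixed and their correlation matrix is nonsingular. We allow $J$ to grow and the matrix to be singular, and we determine how large $J$ can be in terms of the selection threshold $\kappa_n$. With the modified method of moments or maximum statistic, CMS is uniformly valid below $J=2\pi\kappa_n^2$, and above this value its worst-case coverage tends to zero. With the quasi-likelihood-ratio statistic, CMS is valid for exponentially many inequalities. When the rank of the correlation matrix is subexponential in $\kappa_n^2$, the transition occurs at $\ln J=\kappa_n^2/2$. With the same statistic, generalized moment selection (GMS) already fails above $J=2\pi\kappa_n^2$. We also give local alternatives at which both procedures are valid, the power of CMS tends to one, and the power of GMS tends to zero.

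## 1 Introduction

Partially identified economic models often deliver a long list of moment inequalities. Entry games are a leading example (Ciliberto and Tamer, 2009). In such a model the true parameter satisfies

$$E_{F_0}\,g_j(W_i,\theta_0)\ge 0,\qquad j=1,\dots,J, \tag{1.1}$$

and a confidence set collects the values of $\theta$ at which a test of (1.1) does not reject.

The GMS test of Andrews and Soares (2010) leaves an inequality out of the critical value when its $t$-statistic exceeds a threshold $\kappa_n$. Tabri and Walker (2020), hereafter TW, compute the numerator of this $t$-statistic from the empirical likelihood weights that satisfy (1.1). They call the result CMS. Their Theorem 1 states that CMS confidence sets are uniformly valid for fixed $J$. It requires a correlation matrix bounded away from singularity, bounded variances, and a condition on the estimated slackness taken from Andrews and Guggenberger (2009). TW stress that CMS is easy to compute when $J$ is large, but they leave its theory with a growing number of constraints open. They also note that they have no theoretical result showing better size control than GMS.

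This paper extends their theorem to growing $J$ and locates the point at which it stops being true. Take the usual choice $\kappa_n^2=\ln n$.

- With the modified method of moments (MMM) or maximum statistic, CMS is valid up to $2\pi\ln n$ inequalities and fails beyond that number.
- With the quasi-likelihood-ratio (QLR) statistic, CMS is valid up to $n^{1/2-\epsilon}$ inequalities when their correlation matrix has rank $n^{o(1)}$, and the exponent $1/2$ is sharp. It is valid up to $n^{1/4-\epsilon}$ inequalities for every rank we allow.
- With the QLR statistic, GMS fails beyond $2\pi\ln n$ inequalities. There is therefore a wide range of $J$ in which the tilting restores size control.

The reason is that imposing many inequalities moves the estimated moments by an amount that can be of order $\sqrt J$ standard errors. CMS sees this displacement and GMS does not. The QLR statistic is subject to the same displacement, whereas the MMM and maximum statistics are not. A test tolerates exponentially many inequalities when its selection step and its statistic agree in this respect.

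Chernozhukov, Chetverikov and Kato (2019) and Bai, Santos and Shaikh (2022) justify two-step tests based on the maximum statistic when $J$ may far exceed $n$. They select with unconstrained sample moments and need no rank condition. We borrow from the first of these papers the idea of showing that selection retains the inequalities that matter. Menzel (2014) studies set estimation with many inequalities. Canay (2010) uses empirical likelihood in the test statistic for fixed $J$. Cox and Shi (2023) use the active set of the QLR projection to choose a chi-squared critical value. Fang and Seo (2021) use projections and strong approximation to test cone restrictions with a different critical value. None of these papers covers CMS, and we know of no size result for it other than that of TW.

Related properties of constrained estimators have been studied separately. Freyberger and Kappenberg (2026) show that projecting on several inequalities can increase risk. Kabluchko (2026) maximizes the norm of the mean Gaussian projection over cones in a given dimension. Some of our arguments need a bound of that kind in terms of the number of inequalities, and we prove it as an auxiliary lemma. The results for CMS with the QLR statistic do not use it.

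Section 2 sets out the model and the procedures, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$, and we read these operations and vector inequalities coordinatewise. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and "w.p.a.1" means with probability approaching one.

## 2 Setup

### 2.1 Moment Inequality Model and Test Statistics

The vector $g(W_i,\theta)$ has $J=J_n$ coordinates and may change with $n$. Under $F$, let $\mu$, $\Sigma$ and $\Omega$ be its mean, covariance matrix and correlation matrix. Let $D=\operatorname{diag}\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_J^2)$.

**Definition 1.** Fix $\delta\in(0,1]$, $M<\infty$ and positive integers $d_n$. The space $\mathcal F_n$ consists of the pairs $(\theta,F)$ such that:

1. the $W_i$ are i.i.d., $\mu\ge0$, and $0<\sigma_j<\infty$ for all $j$;
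2. $\operatorname{rank}\Omega\le d_n$;
3. $E_F|a'(g(W_i,\theta)-\mu)|^{2+\delta}\le M(a'\Sigma a)^{1+\delta/2}$ for all $a\in\mathbb R^J$.

Condition 2 is vacuous when $J_n\le d_n$. Condition 3 allows $\Omega$ to be singular or nearly so. For fixed $J$ it follows from the conditions of TW, as the proof of Corollary 1 shows.

Let $\hat g_n,\hat\Sigma_n,\hat\Omega_n,\hat\sigma_{n,j}$ be the sample analogues, with divisor $n$. The test statistic is $T_n=S(\sqrt n\,\hat g_n,\hat\Sigma_n)$, where $S$ is one of

$$
\begin{aligned}
S_1(x,\Sigma)&=\textstyle\sum_j (x_j/\sigma_j)_-^2 &&\text{(MMM)},\\
S_2(x,\Sigma)&=\inf\{\|u\|^2: x+\Sigma^{1/2}u\ge0\} &&\text{(QLR)},\\
S_{2A}(x,\Sigma)&=S_2(x,\Sigma+\varrho D),\quad \varrho=(0.012-\det\Omega)_+ &&\text{(adjusted QLR)},\\
S_3(x,\Sigma)&=\max_j (x_j/\sigma_j)_-^2 &&\text{(maximum)}.
\end{aligned}
$$

For invertible $\Sigma$, $S_2$ equals the familiar $\inf_{t\ge0}(x-t)'\Sigma^{-1}(x-t)$. The adjustment in $S_{2A}$ is that of Andrews and Barwick (2012).

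### 2.2 GMS and CMS Procedures

Fix $\alpha\in(0,1/2)$. For $I\subseteq\{1,\dots,J\}$, let $\varphi_I$ have entries $0$ on $I$ and $+\infty$ elsewhere. Let $c_n(I)$ be the $1-\alpha$ quantile, given the data, of

$$S(\hat\Omega_n^{1/2}Z^*+\varphi_I,\hat\Omega_n),\qquad Z^*\sim N(0,I_J).$$

This quantile is nondecreasing in $I$. Let $\acute p$ maximize $\sum_i\ln p_i$ over probability vectors with $\sum_ip_ig(W_i,\theta)\ge0$, and put $\acute g_n=\sum_i\acute p_ig(W_i,\theta)$. If no strictly positive vector is feasible, any convention may be used. GMS and CMS retain the sets

$$\hat I_n=\{j:\sqrt n\,\hat g_{n,j}/\hat\sigma_{n,j}\le\kappa_n\},\qquad \acute I_n=\{j:\sqrt n\,\acute g_{n,j}/\hat\sigma_{n,j}\le\kappa_n\},$$

respectively. A procedure with retained set $I_n$ rejects when $T_n>c_n(I_n)$. Its asymptotic confidence size is

$$\mathrm{AsyCS}=\liminf_{n\to\infty}\ \inf_{(\theta,F)\in\mathcal F_n}P_F\big(T_n\le c_n(I_n)\big).$$

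## 3 Main Results

We use three assumptions.

**Assumption D.** $d_n=o(n^{\delta/(8+\delta)})$.

**Assumption K.** 1. $\kappa_n\to\infty$. 2. $\kappa_n^2=o(d_n)$.

**Assumption N.** $M\ge2$, and every normal law on $\mathbb R^{J_n}$ with unit variances and covariance rank at most $d_n$ is the law of $g(W_i,\theta)$ for some $(\theta,F)$.

Assumption D restricts the rank and not the number of inequalities. Part 2 of Assumption K and Assumption N serve only to place our examples in the model. The latter holds, for instance, when $g_j(W_i,\theta)=W_{ij}-\theta$ and $M\geq 2$.

### 3.1 Asymptotic Size Results

Define

$$\tau_n=\frac{J_n}{2\pi\kappa_n^2},\qquad \Lambda_n=\sqrt{2\ln N_n}+\sqrt{2\ln(J_n/N_n)},\qquad N_n=\min\{d_n,\sqrt{J_n}\}.$$

We always have $\sqrt{2\ln J_n}\le\Lambda_n\le2\sqrt{\ln J_n}$.

**Theorem 1.** *Let Assumption D and Part 1 of Assumption K hold. CMS has $\mathrm{AsyCS}\ge1-\alpha$ in each of the following cases:*

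1. *$S=S_2$ and $\limsup\Lambda_n/\kappa_n<1$;*
2. *$S\in\{S_1,S_3\}$ and $\limsup\tau_n<1$;*
3. *$S=S_{2A}$ and $\limsup\tau_n<1/4$.*

*In these cases $\mathrm{AsyCS}=1-\alpha$ if, in addition, $\kappa_n=o(\sqrt n)$ and, for some $c>0$, each $\mathcal F_n$ contains a point at which some $\mu_j$ is zero and every nonzero $\mu_j/\sigma_j$ is at least $c$.*

*Proof.* See Appendix B.1.

The next theorem shows what happens with more inequalities.

**Theorem 2.** *Let Assumptions D, K and N hold. CMS has $\mathrm{AsyCS}=0$ in each of the following cases:*

1. *$S=S_2$ and $\liminf\sqrt{2\ln J_n}/\kappa_n>1$;*
2. *$S\in\{S_1,S_{2A},S_3\}$ and $\liminf\tau_n>1$.*

*Proof.* See Appendix B.2.

For the MMM and maximum statistics, the two theorems identify the threshold $J_n=2\pi\kappa_n^2$. For the QLR statistic they identify the threshold $2\ln J_n=\kappa_n^2$ whenever $\ln d_n=o(\kappa_n^2)$, because then $\Lambda_n=\sqrt{2\ln J_n}+o(\kappa_n)$. For larger ranks they determine the smallest valid $\kappa_n$ within a factor $\sqrt2$. They also show that the adjustment in $S_{2A}$ reduces the admissible number of inequalities from exponential to linear in $\kappa_n^2$.

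For fixed $J$, we recover the validity statement of TW for general statistics, without their variance bounds or their Assumption T on the estimated slackness.

**Corollary 1.** *Let $J$ be fixed, let $\kappa_n\to\infty$, and let $S$ satisfy Assumptions 1–3 of Andrews and Soares (2010). Then CMS has asymptotic confidence size at least $1-\alpha$ over the pairs $(\theta,F)$ that satisfy Condition 1 of Definition 1, $\det\Omega>\varepsilon$ for a fixed $\varepsilon>0$, and $E_F|g_j/\sigma_j|^{2+\delta}\le M$ for all $j$.*

Marginal moment bounds alone suffice for GMS. They do not suffice for CMS, so some joint restriction such as Condition 3 is needed.

**Proposition 1.** *Let $J=3$, $S=S_1$ and $\kappa_n=o(\sqrt n)$. There is a sequence of null distributions, with $E|g_j/\sigma_j|^3$ bounded for every $j$, along which the limit inferior of the CMS rejection probability exceeds $\alpha$.*

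Both results are proved in Appendix B.4.

### 3.2 Size Comparison Between CMS and GMS

**Theorem 3.** *Let Assumption D and Part 1 of Assumption K hold.*

1. *GMS has $\mathrm{AsyCS}\ge1-\alpha$ if $S\in\{S_2,S_{2A}\}$ and $\limsup\tau_n<1$. The same holds if $S\in\{S_1,S_3\}$ and $\limsup2\sqrt{\ln J_n}/\kappa_n<1$.*
2. *If Part 2 of Assumption K and Assumption N also hold, $S=S_2$, and $\liminf\tau_n>1$, then GMS has $\mathrm{AsyCS}=0$.*

*Proof.* See Appendices B.1 and B.2.

The statement about $S_1$ and $S_3$ is of a known type and is included for comparison. Suppose that $\liminf\tau_n>1$ and $\limsup2\sqrt{\ln J_n}/\kappa_n<1$. Under Assumptions D, K and N, Theorems 1–3 give the following picture.

| Statistic | GMS | CMS |
|---|---|---|
| QLR | $\mathrm{AsyCS}=0$ | $\mathrm{AsyCS}\ge1-\alpha$ |
| MMM or maximum | $\mathrm{AsyCS}\ge1-\alpha$ | $\mathrm{AsyCS}=0$ |

**Remark 1.** CMS can be protected by dropping an inequality only when its unconstrained $t$-statistic also exceeds $\epsilon\kappa_n$, for a fixed $\epsilon>0$. The retained set then contains that of GMS with threshold $\epsilon\kappa_n$. By Theorem 3, the modified test is valid with $S_1$ or $S_3$ if $\limsup2\sqrt{\ln J_n}/\kappa_n<\epsilon$.

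### 3.3 Local Power Comparison Between CMS and GMS

For fixed $J$, TW find that the two procedures have the same limiting local power under their assumptions. Their simulations nevertheless show large gains for CMS with the MMM statistic and positive correlations. When $J$ grows, such gains can be of first order.

**Theorem 4.** *Let Assumptions D, K and N hold, let $S=S_1$, and let $\tau_n\to\tau\in(0,1)$, so that both procedures are valid. There are normal alternatives with nonnegative correlations and $\max_j(\mu_j/\sigma_j)_-=o(n^{-1/2})$ along which the power of CMS tends to one and the power of GMS tends to zero.*

*Proof.* See Appendix B.3.

## 4 Conclusion

The validity of CMS extends to singular designs and to a growing number of inequalities, and the admissible growth depends on the test statistic. With many inequalities, CMS should be paired with the unadjusted QLR statistic or protected as in Remark 1.

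Some questions remain open. For $S_{2A}$ we have located the threshold only between $\pi\kappa_n^2/2$ and $2\pi\kappa_n^2$. For $S_2$ the constant is undetermined when $\ln d_n$ is not negligible relative to $\kappa_n^2$. We do not claim that the exponent in Assumption D is optimal, and we have not treated bootstrap critical values.

# Appendix

## A Outline and Notation

Appendix B proves the results of Section 3. Appendix C contains lemmas on Gaussian projections, and Appendix D reduces the sample problem to a Gaussian one. No result of TW is used. Uniform statements are proved along an arbitrary sequence $(\theta_n,F_n)\in\mathcal F_n$, and we often suppress $n$.

Write

$$D^{-1/2}(g(W_i,\theta)-\mu)=AY_i,\qquad h=\sqrt n\,D^{-1/2}\mu,\qquad Z_n=\sqrt n\,\bar Y.$$

Here $A$ is $J\times d$ with $d\le d_n$ and $AA'=\Omega$, so its rows $a_j'$ are unit vectors. The $Y_i$ are i.i.d. with mean zero, identity covariance, and $E|u'Y_i|^{2+\delta}\le M$ for unit vectors $u$. Definition 1 provides such a representation with $d=\operatorname{rank}\Omega$, but any such representation may be used.

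Let $\Pi$ be the Euclidean projection on $K$, where

$$x(z)=Az+h,\qquad K=\{z:x(z)\ge0\},\qquad s(z)=x(\Pi z).$$

Set $t=x$ for GMS and $t=s$ for CMS. Define

$$Q(z)=S(x(z),\Omega),\qquad Q_I(z)=S(Az+\varphi_I,\Omega).$$

These are convex functions. The function $Q_I$ is positively homogeneous of degree two and nondecreasing in $I$. For $S_2$, the values $Q(z)$ and $Q_I(z)$ are the squared distances from $z$ to $K$ and to $\{y:a_j'y\ge0,\ j\in I\}$. Let $\gamma$ be the standard normal measure, and let $q(\cdot)$ and $q_I(\cdot)$ be the quantile functions of $Q$ and $Q_I$ under $\gamma$.

We use four standard results. For the first three see Boucheron, Lugosi and Massart (2013). The fourth is in Pollard (2002, Chapter 10, Theorem 10).

- **Concentration.** If $f$ is $L$-Lipschitz and $Z\sim\gamma$, then $P(f(Z)-Ef(Z)\ge u)\le e^{-u^2/(2L^2)}$ for $u\ge0$.
- **Isoperimetry.** If $\gamma(E)\ge\Phi(u)$, the open $r$-neighborhood of $E$ has measure at least $\Phi(u+r)$.
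- **Prékopa–Leindler.** If nonnegative measurable functions on $\mathbb R$ satisfy $f_1(u)f_2(v)\le f_3((u+v)/2)^2$ for all $u,v$, then $\int f_1\int f_2\le(\int f_3)^2$.
- **Yurinskii's coupling.** Let $\xi_i\in\mathbb R^d$ be independent and centered, let $u>0$, and put $B=du^{-3}\sum_iE\|\xi_i\|^3$. On an enlarged probability space there is a centered normal $G$, with the covariance of $\sum_i\xi_i$, such that $P(\|\sum_i\xi_i-G\|>3u)\le CB(1+|\ln B|/d)$. The constant $C$ is universal.

## B Proofs of Theorems

### B.1 Theorem 1 and Part 1 of Theorem 3

**Outline.** Step 1 finds a set of inequalities that determines $Q(z)$. Step 2 shows that validity follows if selection retains this set for an independent normal draw. Steps 3 and 4 verify that condition, and Step 5 proves exactness.

**Step 1.** We define $r(z)\in\mathbb R^J$ and $\mathcal A(z)\subseteq\{j:r_j(z)\le0\}$ so that

$$\mathcal A(z)\subseteq I\ \Longrightarrow\ Q(z)\le Q_I(z). \tag{B.1}$$

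For $S_1$ and $S_3$, take $r=x$ and $\mathcal A(z)=\{j:x_j(z)\le0\}$. Then (B.1) holds because $h\ge0$.

For $S_2$, take $r=s$ and let $\mathcal A(z)$ be the support of the multiplier in Lemma C.1, so that $|\mathcal A(z)|\le d$. By the Kuhn–Tucker conditions, $\Pi z$ is also the projection of $z$ on $\{y:x_j(y)\ge0,\ j\in\mathcal A(z)\}$. If $\mathcal A(z)\subseteq I$, this set contains $\{y:a_j'y\ge0,\ j\in I\}$. This gives (B.1).

For $S_{2A}$, $Q(z)$ is the squared distance from $(z,0)$ to $\{(y,w):Ay+\sqrt\varrho\,w+h\ge0\}$. Let $(\tilde z,\tilde w)$ be the projection and put $r(z)=A\tilde z+\sqrt\varrho\,\tilde w+h$. Define $\mathcal A(z)$ and argue as for $S_2$. Note that $\tilde w\ge0$, since it is $\sqrt\varrho$ times the multiplier.

**Step 2.** Fix a small $\eta\in(0,\alpha)$ with $\alpha+2\eta<1/2$, and put $\kappa'=(1-\eta)\kappa_n$. Let $Z$ be as in Lemma D.3 and let $Z^*$ be an independent copy. Suppose that

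$$\Delta_n:=\sum_jP\big(t_j(Z)>\kappa'\big)\,P\big(j\in\mathcal A(Z^*)\big)\to0. \tag{B.2}$$

Put $I(Z)=\{j:t_j(Z)\le\kappa'\}$. By Markov's inequality, $P(\mathcal A(Z^*)\not\subseteq I(Z)\mid Z)\le\eta$ w.p.a.1. Also $I(Z)\subseteq I_n$ w.p.a.1, by Lemma D.3(i). On these events, (B.1) gives

$$q(1-\alpha-2\eta)\le q_{I(Z)}(1-\alpha-\eta)\le q_{I_n}(1-\alpha-\eta).$$

By Lemma D.3(ii), outside an event of vanishing probability the test accepts whenever $Z_n$ lies in $C_n=\{Q\le q(1-\alpha-2\eta)\}$. This set is nonrandom, closed and convex, and $\gamma(C_n)\ge1-\alpha-2\eta$. Lemma D.3(iii) shows that the limit inferior of the coverage probability is at least $1-\alpha-2\eta$. It therefore suffices to prove (B.2) for all small $\eta$.

**Step 3.** Consider CMS with $S_2$, so that $t=r=s$. Put $b_j=Es_j(Z)\ge0$. Each $s_j$ is 1-Lipschitz, so

$$p_j:=P(j\in\mathcal A(Z^*))\le e^{-b_j^2/2},\qquad \pi_j:=P(s_j(Z)>\kappa')\le e^{-(\kappa'-b_j)_+^2/2}.$$

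Moreover, $\sum_jp_j=E|\mathcal A(Z^*)|\le d_n$.

Let $u=\sqrt{2\ln N_n}$ and $v=\sqrt{2\ln(J/N_n)}$, so that $u\le v$. Write $\kappa'=u+v+2w$. For small $\eta$, the hypothesis gives $w\to\infty$. The function $b\mapsto b^2+(\kappa'-b)_+^2$ is minimized at $\kappa'/2$ and increases thereafter. Since $v+w\ge\kappa'/2$, every $j$ with $b_j\ge v+w$ satisfies

$$p_j\pi_j\le e^{-[(v+w)^2+(u+w)^2]/2}\le J^{-1}e^{-w^2}.$$

If $N_n=\sqrt J$, then $v+w=\kappa'/2$ and this bound holds for every $j$. Otherwise $N_n=d_n$, and each remaining $j$ has $\pi_j\le e^{-(u+w)^2/2}\le d_n^{-1}e^{-w^2/2}$. In both cases $\Delta_n\le e^{-w^2}+e^{-w^2/2}\to0$.

**Step 4.** Consider the other cases, and put $b=\sqrt{J/(2\pi)}$. We have $Ex_j(Z)=h_j$, and Lemma C.2 gives $|Es_j(Z)-h_j|\le b$. For $S_{2A}$, the same lemma applied to $(Z,0)$, together with $\tilde w\ge0$, gives $Er_j(Z)\ge h_j-b$. Hence

$$Et_j(Z)-Er_j(Z^*)\le\nu b.$$

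Here $\nu=0$ for GMS with $S_1$ or $S_3$, $\nu=2$ for CMS with $S_{2A}$, and $\nu=1$ otherwise.

The function $t_j$ is 1-Lipschitz. The function $r_j$ is $L$-Lipschitz, with $L^2\le1.012$ for $S_{2A}$ and $L=1$ otherwise. Concentration for the pair $(Z,Z^*)$ yields

$$\Delta_n\le\sum_jP\big(t_j(Z)-r_j(Z^*)>\kappa'\big)\le J\exp\Big\{-\frac{(\kappa'-\nu b)_+^2}{2(1+L^2)}\Big\}.$$

If $\nu=0$, the bound is $Je^{-\kappa'^2/4}$, which tends to zero for small $\eta$. If $\nu\ge1$, the hypotheses say that $\limsup\nu b/\kappa_n<1$. For small $\eta$, the bound is then $O(\kappa_n^2e^{-c\kappa_n^2})$ for some $c>0$. This proves (B.2).

**Step 5.** Take the points described in the last sentence of Theorem 1, and let $I_0=\{j:\mu_j=0\}$. For $j\notin I_0$ we have $t_j(Z)\ge c\sqrt n-\|Z\|$, so $I_n\subseteq I_0$ w.p.a.1. Also $Q\ge Q_{I_0}$. By Lemma D.3, the coverage probability is at most

$$\gamma\{Q_{I_0}\le q_{I_0}(1-\alpha+\eta)\}+o(1).$$

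By homogeneity and polar coordinates, the law of $Q_{I_0}(Z)$ has no atom other than at zero. The mass at zero is at most $1/2$, because $I_0\neq\emptyset$. The displayed measure therefore equals $1-\alpha+\eta$. Let $\eta\downarrow0$. ∎

### B.2 Theorem 2 and Part 2 of Theorem 3

**Outline.** Step 1 fixes conventions, and Steps 2–4 each construct a normal design. By Lemma D.3(ii), it suffices in each case to show that $Q(Z)>q_{I_n}(1-\alpha+\eta)$ w.p.a.1 for some small $\eta$.

**Step 1.** We specify a design by listing the functions $x_j(z)$. We take $g(W_i,\theta)=AY_i+h/\sqrt n$ with $Y_i\sim N(0,I_d)$, so that $Z=Z_n$. Every design has $d=O(\kappa_n^2)$ and hence belongs to $\mathcal F_n$ for large $n$.

If fewer than $J_n$ inequalities are listed, we add copies of $z_1+n\ge0$. W.p.a.1 these do not change $\Pi Z$, since $\|\Pi Z\|\le\|Z\|$, and both procedures drop them. They do not affect the bounds below.

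Each design contains coordinates $z_1,\dots,z_N$ with $N\asymp\kappa_n^2$. Put $\bar z=N^{-1/2}\sum_{j=1}^Nz_j$ and, for $\rho\in(0,1)$, $\bar\rho=\sqrt{1-\rho^2}$. We use the facts

$$\overline{Z_+}=\sqrt{N/(2\pi)}+O_p(1),\qquad \sum_{j=1}^N(Z_j)_-^2=N/2+O_p(\sqrt N). \tag{B.3}$$

If $K$ is contained in a closed convex set with projection $\Pi_1$, the variational inequality for $\Pi_1$ gives

$$\operatorname{dist}(z,K)^2\ge\|z-\Pi_1z\|^2+\operatorname{dist}(\Pi_1z,K)^2. \tag{B.4}$$

**Step 2 (CMS with $S_2$).** Choose $1<c<c_1$ such that

$$c_1^2<\liminf 2\ln J_n/\kappa_n^2\qquad\text{and}\qquad c_1^2<c^2+(c-1)^2.$$

Let $m_L$ be the expected maximum of $L$ independent standard normal variables. Since $m_L/\sqrt{2\ln L}\to1$, we can fix $L$ large and $\rho$ small so that $c_2:=\bar\rho c_1m_L/\sqrt{2\ln L}>c$. Put

$$N=\lceil2\pi c^2\kappa_n^2/\rho^2\rceil,\qquad k=\lfloor c_1^2\kappa_n^2/(2\ln L)\rfloor.$$

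The coordinates are $(z,y)\in\mathbb R^N\times\mathbb R^{k\times L}$, and we write the normal vector as $(Z,U)$. The inequalities are $z_j\ge0$ for $j\le N$ and

$$x_\ell(z,y)=\rho\bar z+\bar\rho\,y_\ell\ge0,\qquad y_\ell:=k^{-1/2}\sum_{i=1}^ky_{i,\ell_i},\qquad \ell\in\{1,\dots,L\}^k.$$

Their number is $N+L^k$, which is at most $J_n$ for large $n$.

*The statistic.* We have $\min_\ell U_\ell=-\sqrt k\,m_L+O_p(1)$. Hence $\min_\ell x_\ell(Z_+,U)=(c-c_2+o_p(1))\kappa_n$. Applying (B.4) with the set $\{z\ge0\}$ gives

$$Q(Z,U)\ge N/2+O_p(\sqrt N)+\big((c_2-c)^2+o_p(1)\big)\kappa_n^2. \tag{B.5}$$

*The critical value.* All entries of $A$ are nonnegative, so Lemma C.1 gives $\Pi(Z,U)\ge(Z,U)$. The first block of the projection is also nonnegative. Therefore $s_\ell\ge x_\ell(Z_+,U)$.

Take $\eta<(c-1)/2$ so small that $c_1^2<(c-\eta)^2+(c-1-2\eta)^2$. By (B.3) and Lemma D.3(i), w.p.a.1 every retained $\ell$ belongs to

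$$H=\{\ell:\bar\rho U_\ell\le-(c-1-2\eta)\kappa_n\}.$$

For an independent copy $(Z^*,U^*)$,

$$P\big(\exists\,\ell\in H:\bar\rho U^*_\ell<-(c-\eta)\kappa_n\big)\le L^ke^{-[(c-1-2\eta)^2+(c-\eta)^2]\kappa_n^2/2}\to0.$$

In addition, $\rho\overline{Z^*_+}\ge(c-\eta)\kappa_n$ w.p.a.1. So with conditional probability $1-o_p(1)$, the point $(Z^*_+,U^*)$ satisfies all retained inequalities. In that case $Q_{I_n}(Z^*,U^*)\le\|Z^*_-\|^2$. It follows that $q_{I_n}(1-\alpha+\eta)\le N/2+O_p(\sqrt N)$. Since $\sqrt N=O(\kappa_n)$, the bound (B.5) exceeds this w.p.a.1.

**Step 3 (CMS with $S_1$, $S_3$ or $S_{2A}$).** Choose $c>1$ and $\epsilon>0$ so that $N=\lceil2\pi c^2\kappa_n^2\rceil$ and $N'=\lceil\epsilon N\rceil$ satisfy $N+N'+1\le J_n$ for large $n$. Fix $\rho\in(1/c,1)$. Put $\omega=1$ for $S_1$, and $\omega=1/N$ for $S_3$ and $S_{2A}$. The design is

$$x_0=-z_0,\qquad x_j=\sqrt{1-\omega^2}\,z_0+\omega z_j\quad(1\le j\le N),\qquad x_k=\rho\bar z+\bar\rho z_k\quad(N<k\le N+N').$$

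Define $p$ by $p_j=(Z_j)_+$ and $p_k=Z_k$, with $p_0=\min(Z_0,0)$ if $\omega=1$ and $p_0=0$ otherwise. We claim that $\Pi Z=p$ w.p.a.1.

First, $x_0(p)\ge0$ and $x_j(p)=\omega(Z_j)_+$. Uniformly in $k$,

$$x_k(p)=\rho c\kappa_n+O_p(\sqrt{\ln N}).$$

So $p$ is feasible w.p.a.1. Next, $p-Z=A'\lambda$ with

$$\lambda_j=(Z_j)_-/\omega,\qquad\lambda_k=0,\qquad\lambda_0=Z_0-p_0+\sqrt{1-\omega^2}\sum_{j=1}^N\lambda_j.$$

If $\omega=1$, then $\lambda_0=(Z_0)_+$. Otherwise $\lambda_0>0$ w.p.a.1. Complementary slackness holds in both cases, which proves the claim.

Since $\rho c>1$, Lemma D.3(i) gives $I_n\subseteq I_0:=\{0,\dots,N\}$ w.p.a.1.

For $S_1$, the quantile $q_{I_0}(1-\alpha+\eta)$ is $N/2+O(\sqrt N)$. Let $\psi(u)=E(\rho u+\bar\rho Z_k)_-^2>0$. The law of large numbers, applied conditionally on $\bar Z\sim N(0,1)$, gives

$$Q(Z)=N/2+N'\psi(\bar Z)+o_p(N). \tag{B.6}$$

This exceeds the quantile w.p.a.1.

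For $S_3$ and $S_{2A}$, we have $\det\Omega\to0$ and hence $\varrho\to0.012$. For both statistics,

$$Q_{I_0}(z)\le C\Big(z_0^2+\omega^2\sum_{j=1}^Nz_j^2\Big).$$

For $S_{2A}$ this follows by moving $z_0$ to zero and taking $w_j=\omega|z_j|/\sqrt\varrho$. Thus $q_{I_0}(1-\alpha+\eta)=O(1)$. On the other hand, $Q(Z)\ge\max_k(x_k(Z))_-^2/1.012$, which tends to infinity in probability.

**Step 4 (GMS with $S_2$).** Choose $1<c'<c$ so that $N=\lceil2\pi c^2\kappa_n^2\rceil<J_n$ for large $n$. The inequalities are $z_j\ge0$ for $j\le N$ and $c'\kappa_n-\bar z\ge0$.

GMS drops the last inequality w.p.a.1, and then $q_{I_n}(1-\alpha+\eta)\le N/2+O(\sqrt N)$. By (B.3) and (B.4),

$$Q(Z)\ge\|Z_-\|^2+(\overline{Z_+}-c'\kappa_n)_+^2=N/2+\big((c-c')^2+o_p(1)\big)\kappa_n^2.$$

This exceeds the quantile w.p.a.1. ∎

### B.3 Theorem 4

Use the conventions of Appendix B.2 with $N=\lfloor J/2\rfloor$, $\rho=1/\sqrt2$ and $c=\sqrt\tau/2$. Then $\rho\sqrt{N/(2\pi)}/\kappa_n\to c$. The design is

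$$x_j=z_j-N^{-1/4}\quad(j\le N),\qquad x_k=\rho\bar z+\bar\rho z_k+(1-c/2)\kappa_n\quad(N<k\le J).$$

All correlations are nonnegative, and each violated mean equals $-N^{-1/4}n^{-1/2}$. The set $K$ contains a point of norm $N^{1/4}\le\sqrt d$, so Lemma D.3 applies.

Uniformly in $k$, we have $x_k(Z)=(1-c/2+o_p(1))\kappa_n$. Also $\max_j|x_j(Z)|=o_p(\kappa_n)$. Hence GMS retains every inequality w.p.a.1.

Replacing $Z_j$ by $\max(Z_j,N^{-1/4})$ for $j\le N$ projects $Z$ on the first block of inequalities. At the resulting point, $x_k=(1+c/2+o_p(1))\kappa_n$ uniformly in $k$. So w.p.a.1 this point is $\Pi Z$, and CMS drops the whole second block.

W.p.a.1 the second block contributes nothing to the statistic, and

$$Q(Z)=\sum_{j\le N}(Z_j-N^{-1/4})_-^2=N/2+\big(\sqrt{2/\pi}+o_p(1)\big)N^{3/4}.$$

For CMS, the quantile in Lemma D.3(ii) is at most $N/2+O(\sqrt N)$. For GMS, the calculation in (B.6) shows that it is at least $N/2+c'N$ for some $c'>0$. Thus w.p.a.1 CMS rejects and GMS accepts. ∎

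### B.4 Corollary 1 and Proposition 1

**Corollary 1.** We may assume $\delta\le1$. The smallest eigenvalue of $\Omega$ is at least $\varepsilon J^{1-J}$. Minkowski's inequality then gives Condition 3 with a larger constant, and we take $d_n=J$.

We have $\max_j|s_j(Z)-x_j(Z)|\le\|Z\|=O_p(1)$. Lemma D.3(i) does not involve $S$. It shows that w.p.a.1 the set $\acute I_n$ contains the set retained by GMS with threshold $\kappa_n/2$. By monotonicity of $S$, the CMS critical value is then at least the critical value of that GMS test.

Theorem 1(a) of Andrews and Soares (2010) states that, under their Assumptions 1–3, GMS with any divergent threshold has asymptotic confidence size at least $1-\alpha$ over this parameter space. The result follows. ∎

**Proposition 1.** Let $U$ and $X$ be standard normal and let $B$ be Bernoulli$(n^{-2})$, all independent. Put $V=X-1+n^2B$ and

$$g=(U+n^{-3}V,\ -U+n^{-3}V,\ X).$$

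The means are zero and the standardized third moments are bounded.

W.p.a.1 every $B_i$ is zero and $(0,2)$ is interior to the convex hull of the points $(U_i,X_i)$. Strictly positive feasible weights then exist. Adding the first two constraints gives $\acute g_{n,3}\ge1$, so CMS drops the third inequality w.p.a.1.

The critical value is therefore at most the $1-\alpha$ quantile of $U^2$, plus $o_p(1)$. But $T_n$ converges in law to $U^2+X_-^2$, which exceeds that quantile with probability greater than $\alpha$. ∎

## C Technical Lemmas for Gaussian Projections

In this section $A$ is any $J\times d$ matrix and $h\ge0$. The objects $K$, $\Pi$ and $s$ are defined as in Appendix A.

**Lemma C.1.** *There is a Borel map $\lambda:\mathbb R^d\to\mathbb R^J_+$ such that $\Pi z-z=A'\lambda(z)$ and $\lambda_j(z)s_j(z)=0$ for all $j$. At most $d$ entries of $\lambda(z)$ are nonzero, and $\|\lambda(z)\|\le C_A\|z\|$.*

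*Proof.* By the Kuhn–Tucker conditions and Carathéodory's theorem, $\Pi z-z$ is a nonnegative combination of linearly independent rows $a_j$ with $s_j(z)=0$. Use the first such set of rows in a fixed ordering. For each of the finitely many sets, the coefficients are linear in $\Pi z-z$. Finally, $\|\Pi z-z\|\le\|z\|$ because $0\in K$. ∎

**Lemma C.2.** *If $Z$ is standard normal and $\|B\|\le1$, then $\|E\,\Pi(BZ)\|^2\le J/(2\pi)$.*

*Proof.* **Outline.** We bound the product of each mean multiplier and the corresponding mean slack, and then sum over $j$. The use of the Prékopa–Leindler inequality follows Maurey (1991).

**Step 1.** Let $u=\Pi y-\Pi z$ and $v=(y-\Pi y)-(z-\Pi z)$. By Lemma C.1,

$$\lambda(y)'s(z)+\lambda(z)'s(y)=u'v\le\|u+v\|^2/4=\|y-z\|^2/4.$$

All terms on the left are nonnegative. Fix $j$, and put $f_1(y)=\lambda_j(By)$ and $f_2(z)=s_j(Bz)$. Then $f_1(y)f_2(z)\le\|y-z\|^2/4$ for all $y,z$.

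**Step 2.** For real $u$, let $f_i^*(u)=\sup\{a\ge0:\gamma(f_i\ge a)\ge\Phi(-u)\}$. The supremum is attained, and $f_i^*$ has the same law under $N(0,1)$ as $f_i$ has under $\gamma$.

Suppose that $r:=2\sqrt{f_1^*(u)f_2^*(v)}>0$. The sets $\{f_1\ge f_1^*(u)\}$ and $\{f_2\ge f_2^*(v)\}$ have measures at least $\Phi(-u)$ and $\Phi(-v)$. By Step 1 they are at distance at least $r$. Isoperimetry gives $\Phi(r-u)\le\Phi(v)$, that is, $r\le u+v$.

With $m=(u+v)/2$ and $\phi$ the standard normal density, we conclude that

$$f_1^*(u)\phi(u)\,f_2^*(v)\phi(v)\le\big(m_+\phi(m)\big)^2\qquad\text{for all }u,v.$$

The Prékopa–Leindler inequality gives $Ef_1(Z)\,Ef_2(Z)\le1/(2\pi)$.

**Step 3.** Let $\bar\lambda=E\lambda(BZ)$ and $\bar s=Es(BZ)$. The vector $e=E\,\Pi(BZ)$ satisfies $e=A'\bar\lambda$ and $Ae=\bar s-h$. Hence

$$\|e\|^2=\bar\lambda'(\bar s-h)\le\bar\lambda'\bar s\le J/(2\pi).\qquad∎$$

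## D Technical Lemmas for the Restricted Estimator

Throughout this section, Assumption D and Part 1 of Assumption K hold. We replace the condition $\mu\ge0$ by the weaker condition that $K$ contains a point $z^0$ with $\|z^0\|\le\sqrt d$.

Put $\beta=d_n^{1+\delta/2}n^{-\delta/2}$, so that Assumption D reads $d_n^3\beta\to0$. Let $\hat V$ be the sample covariance matrix of the $Y_i$, and let $\zeta=\max_i\|Y_i\|/\sqrt n$.

**Lemma D.1.** *We have $\zeta=O_p(\beta^{1/3})$ and $\|\hat V-I_d\|=O_p(\beta^{1/2})$. On an enlarged probability space there is $Z\sim N(0,I_d)$ with $\|Z_n-Z\|=o_p(d_n^{-1/2})$. If the $Y_i$ are normal, we may take $Z=Z_n$.*

*Proof.* By Jensen's inequality, $E\|Y_i\|^{2+\delta}\le Md^{1+\delta/2}$. Hence $E\zeta^{2+\delta}\le M\beta$. This gives the first claim. It also shows that w.p.a.1 every $Y_i$ equals $\tilde Y_i:=Y_i1\{\|Y_i\|\le\sqrt n\}$.

The same moment bound shows that each of

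$$\sqrt n\,\|E\tilde Y_i\|,\qquad E\|Y_i-\tilde Y_i\|^2,\qquad n^{-1/2}E\|\tilde Y_i\|^3,\qquad n^{-1}E\|\tilde Y_i\|^4$$

is at most $M\beta$. By the last bound, $n^{-1}\sum_i\tilde Y_i\tilde Y_i'$ is within $O_p(\beta^{1/2})$ of its mean in Frobenius norm. By the second, that mean is within $M\beta$ of $I_d$. Since $\|\bar Y\|^2=O_p(d/n)=O_p(\beta)$, the claim about $\hat V$ follows.

Apply Yurinskii's coupling to $\xi_i=(\tilde Y_i-E\tilde Y_i)/\sqrt n$. Then $B\le8Md_n\beta/u^3$. Since $d_n^{5/2}\beta\to0$, we can choose $u=o(d_n^{-1/2})$ with $B\to0$. This gives $G\sim N(0,\tilde V)$, where $\tilde V=\operatorname{Var}\tilde Y_i$, with $\|Z_n-G\|=o_p(d_n^{-1/2})$.

The matrix $I_d-\tilde V$ is positive semidefinite and has trace $O(\beta)$. Adding an independent $N(0,I_d-\tilde V)$ vector to $G$ produces $Z$. ∎

**Lemma D.2.** *W.p.a.1 the empirical likelihood problem has a strictly positive solution, and $\acute Z_n:=\sqrt n\sum_i\acute p_iY_i$ satisfies $\|\acute Z_n-\Pi Z_n\|=o_p(1)$.*

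*Proof.* **Outline.** We establish feasibility, derive an exact projection identity, and bound the multiplier as in Owen (2001, Chapter 11).

**Step 1.** The constraints say that $\sqrt n\sum_ip_iY_i\in K$. Put $R=\|Z_n-z^0\|=O_p(\sqrt{d_n})$, so that $R\zeta=o_p(1)$. The weights

$$p_i=n^{-1}\{1+n^{-1/2}(z^0-Z_n)'\hat V^{-1}(Y_i-\bar Y)\}$$

sum to one, satisfy $\sqrt n\sum_ip_iY_i=z^0$, and are positive w.p.a.1. On that event the maximizer exists, is unique and is strictly positive.

**Step 2.** Let $\acute Y=\sum_i\acute p_iY_i$, and let $\acute V$ be the covariance matrix of the $Y_i$ under $\acute p$. The constraints are affine, so the Kuhn–Tucker conditions hold. They provide a vector $v$ such that

$$n\acute p_i=\frac1{1-v'(Y_i-\acute Y)/\sqrt n},\qquad v'(z-\acute Z_n)\ge0\quad\text{for all }z\in K.$$

The first relation gives $\acute p_i-1/n=\acute p_i\,v'(Y_i-\acute Y)/\sqrt n$, and hence $\acute Z_n-Z_n=\acute Vv$. The second gives $\acute Z_n=\Pi(\acute Z_n-v)$. Since $\Pi$ is 1-Lipschitz,

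$$\|\acute Z_n-\Pi Z_n\|\le\|(\acute V-I_d)v\|. \tag{D.1}$$

**Step 3.** Taking $z=z^0$ gives $v'\acute Vv\le v'(z^0-Z_n)\le R\|v\|$. We have $n\acute p_i\ge(1+2\zeta\|v\|)^{-1}$, and a second moment matrix is smallest when centered at the mean. Therefore $\acute V\succeq\hat V/(1+2\zeta\|v\|)$, and

$$\lambda_{\min}(\hat V)\|v\|\le R(1+2\zeta\|v\|).$$

So $\|v\|\le2R$ w.p.a.1. The same reasoning now gives $\acute V\preceq\hat V/(1-2\zeta\|v\|)$. Consequently $\|\acute V-I_d\|=O_p(\sqrt{d_n}\,\beta^{1/3})$. The right side of (D.1) is $O_p(d_n\beta^{1/3})=o_p(1)$. ∎

**Lemma D.3.** *Let $Z$ be as in Lemma D.1 and fix $\eta\in(0,\alpha)$. For either procedure, the following hold.*

*(i) W.p.a.1, $\{j:t_j(Z)\le(1-\eta)\kappa_n\}\subseteq I_n\subseteq\{j:t_j(Z)\le(1+\eta)\kappa_n\}$.*

*(ii) For each of the four statistics, w.p.a.1 the test accepts if $Q(Z_n)\le q_{I_n}(1-\alpha-\eta)$ and rejects if $Q(Z_n)>q_{I_n}(1-\alpha+\eta)$.*

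*(iii) If the sets $C_n$ are nonrandom, closed and convex, and $\liminf\gamma(C_n)>1/2$, then $P(Z_n\in C_n)-\gamma(C_n)\to0$.*

*Proof.* **Part (i).** The $t$-statistics used by GMS and CMS are $x_j(Z_n)/(a_j'\hat Va_j)^{1/2}$ and $x_j(\acute Z_n)/(a_j'\hat Va_j)^{1/2}$. By Lemmas D.1 and D.2, uniformly in $j$, the numerators are $t_j(Z)+o_p(1)$ and the denominators are $1+o_p(1)$.

**Part (ii).** Let $\hat\Sigma_A=A\hat VA'$. By scale invariance, $T_n=S(x(Z_n),\hat\Sigma_A)$. Likewise $c_n(I)$ is the conditional $1-\alpha$ quantile of $S(A\hat V^{1/2}Z^*+\varphi_I,\hat\Sigma_A)$, where now $Z^*\sim N(0,I_d)$.

We claim that for some $\epsilon=o_p(d_n^{-1/2})$, w.p.a.1,

$$(1+\epsilon)^{-1}S(y,\Omega)\le S(y,\hat\Sigma_A)\le(1-\epsilon)^{-1}S(y,\Omega)\qquad\text{for all }y. \tag{D.2}$$

Let $e=\|\hat V-I_d\|$. Then $(1-e)\Omega\preceq\hat\Sigma_A\preceq(1+e)\Omega$. For $S_1,S_2,S_3$, this gives (D.2) with $\epsilon=e$.

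For $S_{2A}$ we must also compare the adjustments. If $\Omega$ is singular, then $\det\hat\Omega_n=\det\Omega=0$. Otherwise $J\le d$, and $\det\hat\Omega_n/\det\Omega=1+O_p(d_ne)$. So the sample and population values of $\varrho$ differ by $O_p(d_ne)$. By the arithmetic–geometric mean inequality, the product of any $J-1$ eigenvalues of $\Omega$ is below $3$. Hence

$$\lambda_{\min}(\Omega+\varrho I_J)\ge\det\Omega/3+\varrho\ge0.004.$$

It follows that (D.2) holds with $\epsilon=O_p(d_n\beta^{1/2})=o_p(d_n^{-1/2})$.

Put $V_\pm=\{(1+\epsilon)/(1-\epsilon)\}^{\pm1}\hat V$. By (D.2) and homogeneity, the test accepts if $Q(Z_n)$ is at most the $1-\alpha$ quantile of $Q_{I_n}$ under $N(0,V_-)$. It rejects if $Q(Z_n)$ exceeds the corresponding quantile under $N(0,V_+)$.

By Pinsker's inequality,

$$\mathrm{TV}\big(N(0,V),N(0,I_d)\big)\le\sqrt d\,\|V-I_d\|\qquad\text{whenever }\|V-I_d\|\le1/2. \tag{D.3}$$

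For $V=V_\pm$ this distance is at most $\eta$ w.p.a.1. On that event the two quantiles are at least $q_I(1-\alpha-\eta)$ and at most $q_I(1-\alpha+\eta)$, respectively, simultaneously for all $I$.

**Part (iii).** For some $r>0$ and all large $n$, we have $\gamma(C_n)\ge\Phi(r)$. Every half-space containing $C_n$ then contains the centered ball of radius $r$, and so $C_n$ contains it too.

Choose constants $e_n=o(d_n^{-1/2})$ such that $\|Z_n-Z\|\le re_n$ w.p.a.1. On this event, convexity gives

$$Z\in(1-e_n)C_n\ \Longrightarrow\ Z_n\in C_n\ \Longrightarrow\ Z\in(1+e_n)C_n.$$

By (D.3), both outer events have probability $\gamma(C_n)+o(1)$. ∎
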